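# Biased Offline Data at No Cost: A Stein Phenomenon in Contextual Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a firm that knows nothing about the bias of its offline data can profit from the data without risk. In contextual pricing with linear demand, call a policy *safe* if its regret is at most $(1+o(1))\kappa\sqrt T$ for every bias, where $\kappa$ is the optimal constant for purely online pricing. The answer depends on the number $m$ of customer segments with separate demand parameters, and not on the feature dimension. For $m=1$, every safe policy has regret $(1+o(1))\kappa\sqrt T$, even with unlimited unbiased data. For every $m\ge2$, some safe policy saves a constant fraction of the regret when the data are accurate. The threshold is two, rather than Stein's three, because the data predict the optimal revenue as well as the optimal price. With many comparable segments, the best safe policy reduces the regret to a fraction $\Theta(\log m/m)$ of the online optimum.

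## 1 Introduction

In contextual online pricing, a firm sees each customer's features, posts a price, and learns demand from its own sales. With linear demand, this learning costs regret of order $\sqrt T$ [3, 18]. Sales records from an earlier market can lower the cost [9], but the market may have changed since they were collected.

Zhang, Zhu and Xie [23] formulated this problem as contextual online pricing with biased offline data. Given a bound on the bias, their policies retain the online rate and improve on it when the data are accurate. Without a bound, they show that the worst-case regret remains $\Omega(\sqrt T)$ [23, Corollary 1]. Their robust policy RCO3 has regret $\tilde O(T^\alpha)$, with $\alpha<1/2$, for nearly unbiased data, but its worst-case guarantee is $\tilde O(T^{1-\alpha})$.

These results suggest that any use of unvetted data is a bet. However, a worst-case lower bound says only that the data cannot always help. It leaves the following question unanswered.

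> *Is there a policy that knows nothing about the bias, is never worse than optimal online pricing, leading constant included, and is strictly better when the offline data happen to be accurate?*

### 1.1 Main contributions

**Impossibility for one segment.** If all customers share one nondegenerate demand model, the answer is no (Theorem 1). A safe policy gains nothing to first order at any interior parameter, whatever the offline data. This covers scalar price elasticity in every dimension, and general price elasticity when the features have a joint density.

**A free improvement for two or more segments.** If two or more customer groups have their own parameters, the answer is yes (Theorem 2). For three or more groups, James–Stein shrinkage suffices. Two groups require a different mechanism: the policy explores more when revenue falls short of the offline forecast, and less when revenue exceeds it.

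**The optimal size of the improvement.** With $m$ comparable segments and accurate data, a safe policy can reduce the regret by a factor of order $m/\log m$. No safe policy does better (Theorem 3).

| Setting | Bias bound $V$ | Worst case over the bias | Accurate offline data |
|---|---|---|---|
| GCO3 [23] | known | $\tilde O(d\sqrt T)$ | $\tilde O(V^2T+dT/\lambda_{\min}(\hat\Sigma))$ |
| RCO3 [23] | unknown | $\tilde O(T^{1-\alpha})$ | $\tilde O(T^\alpha)$ |
| $m=1$, any safe policy (Theorem 1) | unknown | $\kappa\sqrt T$ | $\kappa\sqrt T$ |
| $m\ge2$ (Theorem 2) | unknown | $\kappa\sqrt T$ | at most $(1-c)\kappa\sqrt T$ |
| Large $m$, best safe policy (Theorem 3) | unknown | $\kappa\sqrt T$ | $\Theta(\log m/m)\,\kappa\sqrt T$ |

*Table 1: Regret guarantees. Here $d$ is the feature dimension and $\hat\Sigma$ is the offline Gram matrix. The last three rows omit $o(\sqrt T)$ terms.*

### 1.2 Related work

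**Online learning with biased offline data.** Cheung and Lyu [12] study multi-armed bandits with a known bias bound. Han et al. [15] use directional bias bounds in linear contextual bandits and also estimate them online. Ao et al. [2] study imperfect forecasts in resource-constrained pricing. The safety guarantees in [12, 15, 23] concern the rate of regret, so they allow the offline data to cost a constant factor.

**Online pricing.** The parameter direction that optimal prices fail to reveal underlies the lower bounds of [18, 23]. Chai et al. [11] obtain dimension-free regret by exploring close to a pilot policy, and we borrow this device. Bhuyan et al. [7] study shrinkage across segments under a prior, with Bayes regret as the criterion. Our lower bounds pass to a limit experiment, as is done for bandits in [1].

**Admissibility and shrinkage.** The usual estimator of a normal mean is inadmissible exactly in dimension three and above [17, 22]. Brown [8] links this fact to recurrence of diffusions. The closest static precedent for our question is Green and Strawderman [14], who shrink an unbiased estimator toward a possibly biased one. Sequential shrinkage appears in [13, 20], and Berger [5] shows that nuisance coordinates can lower the critical dimension in location problems. Our impossibility proof follows the information-inequality approach of Hodges and Lehmann [16]. Our screening test draws on adaptive sensing [10, 19] and on Levin's multiscale investment of effort, as described in [6].

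### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm. Limits are taken as $T\to\infty$ with the model, including $m$, fixed. Unless stated otherwise, positive constants $c,C$ depend only on the online model and may change from line to line. Auxiliary symbols in the appendices are local to the proofs that use them.

## 2 Problem setup and preliminaries

**Online model.** Contexts $z_t=(j_t,x_t,y_t)$ are i.i.d., where $j_t\in[m]$ is the customer's segment. Segment $j$ has parameter $\theta_j=(\alpha_j,\beta_j)$, and $\theta=(\theta_1,\dots,\theta_m)\in\Theta$. For $z=(j,x,y)$, put $a_\theta(z)=\alpha_j^\top x$ and $b_\theta(z)=-\beta_j^\top y$. A price $p_t\ge0$ yields demand
$$D_t=a_\theta(z_t)-b_\theta(z_t)p_t+\sigma\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}N(0,1).$$
This is the model of [23] with Gaussian noise: place $x$ and $y$ in the $j$th blocks of longer feature vectors. We assume that the firm knows $\sigma$ and the context distribution.

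The optimal price is $p^*_\theta=a_\theta/(2b_\theta)$, and the optimal revenue is $r^*_\theta=a_\theta^2/(4b_\theta)$. Charging $p$ loses $b_\theta(p-p_\theta^*)^2$.

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. Each segment has positive probability and compact support, and $\mathbb E[xx^\top\mid j]$ and $\mathbb E[yy^\top\mid j]$ are positive definite. The functions $a_\theta,b_\theta$ lie between two positive constants. In particular, $p^*_\theta\in[\underline p,\bar p]$ for some $0<\underline p<\bar p$.

At the optimal price, the regressor $(x,p^*_\theta y)$ is orthogonal to $\mathbf n_j(\theta):=(\alpha_j,2\beta_j)$. The next assumption says that this is the only hidden direction within a segment.

**Assumption 2.** For all $j$ and $\theta\in\Theta$, the second-moment matrix of $(x,p^*_\theta(z)y)$ in segment $j$ has a one-dimensional kernel.

A vector $(h_1,h_2)$ lies in this kernel exactly when
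$$\frac{h_1^\top x}{\alpha_j^\top x}=\frac{h_2^\top y}{2\beta_j^\top y}\quad\text{almost surely.}$$
Both sides must be constant if $y$ is scalar, if $x$ and $y$ are independent, or if $(x,y)$ has a joint density. So Assumption 2 holds in each of these cases. Both assumptions are in force throughout.

**Offline data model.** The offline data have a deterministic design, which may depend on $T$, with Gram matrix $\hat\Sigma$. Their demands follow the same model with an unknown parameter $\theta'\in\Theta$. Let $\hat\theta'$ be the least-squares estimate projected onto $\Theta$, or a fixed point of $\Theta$ if $\hat\Sigma$ is singular. Define
$$\mathcal E:=\|\theta'-\theta\|^2+1/\lambda_{\min}(\hat\Sigma),\qquad\text{so that}\qquad \mathbb E\|\hat\theta'-\theta\|^2\le C\mathcal E .$$
The firm has no information about $\|\theta'-\theta\|$.

**Pricing policies and performance metrics.** A policy $\pi$ specifies, for each horizon $T$, a possibly randomized rule that maps the offline data, the history and the current context to a price. Its regret is
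$$R^\pi_T(\theta',\theta)=\mathbb E\sum_{t\le T}b_\theta(z_t)\big(p_t-p^*_\theta(z_t)\big)^2 .$$
Let $\bar r_j(\theta)=\mathbb E[r^*_\theta(z_t)\mathbf 1\{j_t=j\}]$, and let $\bar b_j(\theta)$ be the maximum of $b_\theta$ on the support of segment $j$. Define
$$k_j(\theta)=\frac\sigma2\sqrt{\frac{\bar r_j(\theta)}{\bar b_j(\theta)}},\qquad \kappa(\theta)=2\sum_jk_j(\theta),\qquad \bar R^\pi_T(\theta',\theta)=\frac{R^\pi_T(\theta',\theta)}{\kappa(\theta)\sqrt T}.$$

**Definition 1.** A policy is *safe* if $\limsup_T\sup_{\theta',\theta\in\Theta}\bar R_T^\pi(\theta',\theta)\le1$.

**The online benchmark.** The following proposition shows that $\kappa$ is the right constant in this definition.

**Proposition 1.** *Some purely online policy is safe. Conversely, for every policy, every $\theta'$ and every nonempty open $U\subset\Theta$,*
$$\liminf_T\ \sup_{\theta\in U}\bar R^\pi_T(\theta',\theta)\ge1.$$

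Thus no purely online policy beats $\kappa(\theta)\sqrt T$ uniformly on an open set, however small. The proof is in Appendix C.

## 3 A single segment

**Theorem 1.** *Let $m=1$. For every sequence of offline designs and every safe policy $\pi$,*
$$\bar R^\pi_T(\theta',\theta)\to1,$$
*uniformly over $\theta'\in\Theta$ and over $\theta$ in compact subsets of the interior of $\Theta$.*

Corollary 1 of [23] provides some instance on which the offline data do not improve the rate. Theorem 1 says that a safe policy cannot improve even the constant on any interior instance. This includes $\theta'=\theta$ with $\lambda_{\min}(\hat\Sigma)$ arbitrarily large.

The proof views a segment as having two local coordinates. One is the optimal price, at resolution $T^{-1/4}$. The other is the optimal revenue, at resolution $T^{-1/2}$. In these coordinates, the excess of regret over the benchmark is at least a divergence plus a square. In two dimensions, this expression cannot be nonpositive everywhere unless the square vanishes. Appendix D gives the proof.

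## 4 Multiple segments

With two segments there are four local coordinates, and the obstruction disappears. We describe our algorithms in a Gaussian game that real prices can simulate.

### 4.1 A Gaussian game

The hidden state is $(s,v)\in\mathbb R^m\times\mathbb R$. The coordinate $s_j$ is the rescaled error of the offline estimate in the hidden direction of segment $j$. The coordinate $v$ is the rescaled error of the offline revenue forecast for segment 1. The player knows weights $k\in\{k(\theta):\theta\in\Theta\}$ and the constant $\varsigma=\sigma\bar p/\min_\theta k_1(\theta)$. There are two moves, each with fresh noise $\xi\sim N(0,1)$.

- **Probe** segment $j$ with size $B\ge0$. This returns $\sqrt B\,s_j+\xi$, costs $k_jB$, and takes no time.
- **Hold** $u\in\mathbb R^m$ for time $t>0$. This returns $v-\frac12(u_1-s_1)^2+\varsigma\xi/\sqrt t$ and costs $t\sum_jk_j(u_j-s_j)^2$.

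The holds must have total length 1. Write $\mathcal C_k(s,v)$ for the expected cost of a strategy. The *plain strategy* probes each segment with size 1 and holds the resulting estimates. Its cost is $2\sum_jk_j$.

A strategy is *regular* if there is a constant $C$ such that, for all $k$, $s$ and outputs, it makes at most $C$ moves, its probes have size at most $C$, and every hold satisfies
$$\|u-s\|\le C\Big(1+\sum_{\text{earlier probes}}\big|\text{output}-\sqrt Bs_j\big|\Big).$$

**Lemma 1.** *For every regular strategy and every $\eta>0$, there is a pricing policy such that*
$$R_T(\theta',\theta)/\sqrt T\le(1+\eta)\,\mathbb E\,\mathcal C_{\tilde k}(s,v)+o(1).$$
*Here $(\tilde k,s,v)$ is random, $\tilde k\to k(\theta)$ in probability, and*
$$\|s\|\le CT^{1/4}\|\hat\theta'-\theta\|,\qquad |v|\le CT^{1/2}\|\hat\theta'-\theta\|.$$
*The convergences are uniform in $\theta'$, $\theta$ and the offline design. The policy uses the offline data only through $\hat\theta'$.*

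### 4.2 The TSS algorithm: a free improvement

The *Two-Segment Shrinkage* (TSS) algorithm acts on segments 1 and 2 and uses the plain strategy on any others. Fix a smooth function $G$ supported in $[-1,1]$, with $|G'|\le1/10$ and $G'>0$ on $[-1/2,1/2]$. For parameters $\varepsilon,L$ and $(s,v)\in\mathbb R^2\times\mathbb R$, define
$$\rho(s)=\sqrt{L^2+\|s\|^2},\qquad \Gamma=\frac1{\rho\sqrt{\rho^2+v^2}},\qquad \psi=-\varepsilon\,\Gamma s,\qquad \phi=-\frac\varepsilon\rho\,G\Big(\frac v\rho\Big).$$

**Algorithm 1 (TSS).** *Input:* $\varepsilon,K,L$ and an integer $n$.

1. Probe segment 1 with size $B_0=1-1/L$ and segment 2 with size 1. Let $\hat s$ be the resulting unbiased estimate. Set $\hat\rho=\rho(\hat s)$, $t_1=K/\hat\rho^2$ and $u=\hat s$.
2. Hold $u$ until time $t_1$, in pieces ending at the checkpoints $2^{-n}t_1,\dots,t_1/2,t_1$. Let $Y(t)$ be the sum of length times output over the pieces up to $t$. Let $\tau$ be the first checkpoint with $|Y(\tau)|>2\hat\rho t_1$, or $t_1$ if there is none.
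3. At time $\tau$, interrupt Step 2 and probe segment 1 again, bringing its total probe size to $B_1=1+\Xi$, where
$$\Xi=\frac{\phi(\hat s,Y(t_1)/t_1)}{k_1q}\ \text{ if }\tau=t_1,\qquad \Xi=0\ \text{ otherwise}.$$
From then on, let $u_1$ be the precision-weighted estimate from the two probes.
4. On $[t_1,1]$, hold $u_j+\psi_j(\hat s,Y(t_1)/t_1)/(k_j(1-t_1))$ for $j=1,2$.

In Step 3, $q$ is the probability that a Brownian motion with variance parameter $\varsigma^2$, conditioned to equal $Y(t_1)$ at time $t_1$, lies in $[-2\hat\rho t_1,2\hat\rho t_1]$ at all earlier checkpoints. This probability does not depend on the drift, so the player can compute it.

Step 4 shrinks prices toward the offline recommendation. Step 3 supplies the third dimension that shrinkage needs. A pricing error of either sign lowers revenue, so a shortfall against the forecast is evidence that more exploration will pay.

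**Theorem 2.** *Let $m\ge2$. There are $c>0$ and a safe policy, obtained from Algorithm 1, such that*
$$\bar R_T(\theta',\theta)\le1-\frac c{1+T\mathcal E}+o(1),$$
*uniformly in $\theta'$, $\theta$ and the offline design. If $m\ge3$, another safe policy satisfies this bound with $\sqrt T\mathcal E$ in place of $T\mathcal E$.*

For unbiased data with $\lambda_{\min}(\hat\Sigma)\gtrsim T$, the policy therefore saves a constant fraction of the regret at every $\theta$. By Proposition 1, no purely online policy can do this. For $m\ge3$, it suffices that $\|\theta'-\theta\|^2\lesssim T^{-1/2}$ and $\lambda_{\min}(\hat\Sigma)\gtrsim\sqrt T$. These are also the thresholds at which GCO3 begins to benefit from a known bias bound. The proof is in Appendix E.

### 4.3 The STS algorithm: upper and lower regret bounds

Suppose the segments are comparable, meaning that $k_i(\theta)\le\Lambda k_j(\theta)$ for all $i,j,\theta$. Rescale the weights so that $1\le k_j\le\Lambda$. We use a weighted James–Stein rule, as in [4]:
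$$u^{\rm JS}_j(X)=X_j-\frac{(m-2)X_j/k_j}{1+\sum_iX_i^2/k_i}.\tag{1}$$

Shrinkage alone can at most halve the plain strategy's cost, since half of that cost is exploration. The *Screen-Then-Shrink* (STS) algorithm runs a cheap test to decide whether exploration is needed.

**Algorithm 2 (STS).** *Input:* a constant $A$ depending on $\Lambda$.

1. Probe every segment with size $1/m$. Raise an alarm if the squared outputs sum to more than $m+m^{3/4}$.
2. If there is no alarm, do the following independently for each $j$. Draw $U_j$ uniformly from $(0,1)$ and set $B_j=\min\{1024\Lambda,A/(mU_j)\}$. Probe with sizes $B_j,2B_j,3B_j,\dots$, stopping at the first output in $(-2,2)$ or after $\lceil\log m\rceil$ probes. Raise an alarm if none of this segment's outputs was in $(-2,2)$.
3. If there is no alarm, hold $u=0$. Otherwise, probe every segment with size $1-1/m$, pool with Step 1 to obtain $X$, and hold $u^{\rm JS}(X)$.

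**Theorem 3.** *There are $m_0,c,C>0$, depending only on $\Lambda$, such that the following hold for $m\ge m_0$.*

*(a) A safe policy obtained from Algorithm 2 satisfies $\limsup_T\bar R_T(\theta'_T,\theta_T)\le C\log m/m$ along every sequence of instances with $\sqrt T\mathcal E\to0$.*

*(b) For every sequence of offline designs, every safe policy, every $\theta'$ and every interior $\theta$, we have $\liminf_T\bar R_T(\theta',\theta)\ge c\log m/m$.*

With accurate data, the firm thus pays the learning cost of about $\log m$ segments instead of $m$. The logarithm arises because a harmful bias may affect any number of segments, and each geometric scale of that number must be checked separately. The proof is in Appendix F.

## 5 Conclusion

Offline data of unknown bias can be used at no first-order cost exactly when the market has at least two segments. With $m$ comparable segments, the best attainable improvement is a factor of order $m/\log m$.

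The results are asymptotic in $T$, and they assume Gaussian noise with known variance and a known context distribution. The saving we prove for $m=2$ is small, and we have not optimized it. We leave open whether two segments really require $\mathcal E\lesssim1/T$.

## A Technical challenges and highlights

**Upper bounds.** The gain from shrinkage tends to zero as the bias grows, so every overhead must vanish at least as fast. TSS postpones some exploration while it measures revenue. Its checkpoints end this delay early when the forecast is far off. Likewise, STS reuses its first round of probes, and it usually skips the second round when the bias is very large.

**Lower bounds.** Pricing errors are themselves informative, so exploration and exploitation cannot be separated in advance. We split the regret exactly into the dispersion of the prices and the error of their average. We then integrate by parts along a direction that depends on this random average.

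## B Preliminaries

We first state three auxiliary lemmas. Their proofs, and that of Lemma 1, follow.

Fix a base point $\theta^0=\theta^0_T$ in a compact subset of the interior of $\Theta$, and fix $\theta'=\theta'_T$. The offline data then act as randomization whose law does not depend on $\theta$. With all quantities evaluated at $\theta^0$, set
$$\delta_j=\Big(\frac{\sigma^2}{4T\bar r_j\bar b_j}\Big)^{1/4},\qquad\text{so that}\qquad T\delta_j^2\bar r_j=\frac{\sigma^2}{4\delta_j^2\bar b_j}=k_j\sqrt T.\tag{2}$$
For $h=(s,w)\in\mathbb R^{2m}$, define $\theta^h$ by
$$\alpha_j^h=(1-\delta_js_j+\delta_j^2w_j)\alpha_j^0,\qquad \beta_j^h=(1-2\delta_js_j)\beta^0_j.$$
For fixed $h$, this lies in $\Theta$ when $T$ is large. Let $P_h$ be the law of the observations under $\theta^h$.

When $j_t=j$, write
$$p_t=p^*_{\theta^0}(z_t)(1+\delta_ju_t),\qquad q_t=\frac{r^*_{\theta^0}(z_t)}{T\bar r_j},\qquad \gamma_t=\frac{b_{\theta^0}(z_t)}{\bar b_j}\le1.$$
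Substitution shows that moving from $\theta^0$ to $\theta^h$ shifts the mean of $D_t/\sigma$ by $\sqrt{q_t\gamma_t}\,(w_j+s_ju_t)$. It also gives
$$\frac{R_T(\theta',\theta^h)}{\sqrt T}=\sum_j(1-2\delta_js_j)\,k_j\,\mathbb E_{P_h}\sum_{t:j_t=j}q_t(u_t-s_j^*)^2,\qquad s^*_j=\frac{s_j+\delta_jw_j}{1-2\delta_js_j}\to s_j.\tag{3}$$

**Lemma 2.** *Suppose that, along a subsequence, $\theta^0_T$ converges and $\sup_h\limsup_TR_T(\theta',\theta^h)/\sqrt T<\infty$. Then there are a further subsequence, constants $H_j>0$, and a law $Q$ of real variables $(\bar u_j,J_j,I_j,K_j,M_j,N_j)_{j\le m}$ with $0\le I_j\le J_j$, such that the following holds. Put*
$$\ell_j=(w_j+s_j\bar u_j)N_j+s_jM_j-\tfrac12\big[H_j(w_j+s_j\bar u_j)^2+2K_js_j(w_j+s_j\bar u_j)+I_js_j^2\big].$$
*For every $h$, the measure $Q_h=\exp(\sum_j\ell_j)\,Q$ is a probability measure. With $\mathcal R_j(h)=\mathbb E_{Q_h}[J_j+(\bar u_j-s_j)^2]$ and the limiting weights $k_j$,*
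$$\sum_jk_j\mathcal R_j(h)\le\liminf_TR_T(\theta',\theta^h)/\sqrt T.$$

For the next lemma, fix $j$ and the parameters of the other segments, and drop the index $j$. Use the coordinates $(s,v)$, where $v=w+s^2/2$. This change of variables preserves Lebesgue measure. Define
$$e=\bar u-s,\qquad S=M-K(w+s\bar u)-Is,\qquad F=e-S.$$
With expectations under $Q_h$, define the functions
$$g_1=\mathbb Ee,\qquad g_2=\mathbb Ee^2-1,\qquad f=\mathbb EF^2.$$
The functions $g_1$, $g_2$ and $\mathbb EI$ are bounded uniformly in $h$, by Lemma 2.

**Lemma 3.** *Let $\varphi(s,v)$ be smooth, and suppose that it and each of its derivatives are $O((1+s^2+v^2)^{-2})$. Then the following integrals converge, and*
$$\int\varphi\,\mathbb E[F^2+2-I-e^2]=\int2g_1(\varphi_s-\varphi_{sv})+g_2(\varphi_{vv}-2\varphi_v),\tag{4}$$
$$\int\varphi\,\mathbb EF=\int g_1(\varphi-\varphi_v),\qquad \int\varphi\,\mathbb E[eF]=\int g_2(\varphi-\varphi_v)+g_1\varphi_s.\tag{5}$$

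We will use the test functions $\varphi^L=(1+(s^2+v^2)/L^2)^{-2}$ for $L\ge1$. Their derivatives of orders one to three are bounded by $C\varphi^L/L$, and $\int\varphi^L\le CL^2$.

**Lemma 4.** *Let $m\ge3$, $k_j\ge1$ and $X\sim N(s,I_m)$. The rule (1) satisfies*
$$\mathbb E\sum_jk_j(u_j^{\rm JS}-s_j)^2\le\sum_jk_j-\frac{(m-2)^2}{1+m+\|s\|^2}.$$

### B.1 Proof of Lemma 1

We clip all prices to $[0,2\bar p]$, which cannot increase the regret of a period, and charge $\underline p$ whenever a formula is undefined. The procedure below lasts at least $T$ periods, and the policy is its first $T$ periods. Since losses are nonnegative, we may bound the regret of the whole procedure.

**Step 1: pilot estimates.** For $\lceil T^{0.4}\rceil$ periods, choose prices uniformly from $\{\underline p,\bar p\}$. Let $\tilde\theta$ be the least-squares estimate projected onto $\Theta$. Write $\tilde{\mathbf n}_j=\mathbf n_j(\tilde\theta)$ and decompose
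$$\theta_j=\tilde\theta_j-\zeta_j\tilde{\mathbf n}_j+d_j,\qquad d_j\perp\tilde{\mathbf n}_j.$$

Next, charge $p^*_{\tilde\theta}$ for $\lceil T^{0.7}\rceil$ periods. The regressors of segment $j$ lie in $\tilde{\mathbf n}_j^\perp$. By Assumption 2 and compactness, their second-moment matrix is uniformly positive definite there. Estimate $d_j$ by least squares on this subspace, and put $\hat\theta_j=\tilde\theta_j+\hat d_j$.

Hoeffding's inequality for the Gram matrices and Gaussian tail bounds show that, with probability $1-O(1/T)$,
$$\|\tilde\theta-\theta\|\le T^{-0.19},\qquad \max_j\|\hat d_j-d_j\|\le T^{-0.34}.$$
The complement contributes $O(1)$ to the policy's regret. From now on, condition on the offline data and on a pilot outcome in this event. The pilots then cost $O(T^{0.4})$. Since $\zeta_j$ and $\|\hat\theta-\tilde\theta\|$ are $O(T^{-0.19})$, on segment $j$ we have
$$\theta_j=\hat\theta_j-\zeta_j\mathbf n_j(\hat\theta)+O(T^{-0.34}),\qquad p^*_\theta=(1+\zeta_j)p^*_{\hat\theta}+O(T^{-0.34}).\tag{6}$$

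Compute $\tilde k=k(\tilde\theta)$, and compute $\delta_j$ from (2) at $\tilde\theta$. Define
$$\zeta_j'=-\frac{\langle\hat\theta_j'-\tilde\theta_j,\tilde{\mathbf n}_j\rangle}{\|\tilde{\mathbf n}_j\|^2},\qquad s_j=\frac{\zeta_j-\zeta_j'}{\delta_j},\qquad v=\frac{\sqrt T\,(\bar r_1(\theta)-\bar r_1(\hat\theta'))}{2\tilde k_1}.$$
The firm knows $\zeta'_j$. The claimed bounds on $s$ and $v$ hold because $\zeta_j-\zeta'_j=\langle\hat\theta'_j-\theta_j,\tilde{\mathbf n}_j\rangle/\|\tilde{\mathbf n}_j\|^2$ and $\bar r_1$ is Lipschitz.

**Step 2: probes.** Call a context of segment $j$ *sensitive* if $b_{\tilde\theta}(z)\ge\bar b_j(\tilde\theta)/(1+\eta)$. This set contains all contexts in a ball of fixed radius around a support point. By compactness, its probability is bounded below by a constant depending on $\eta$.

Let $n=\lceil T^{0.6}\rceil$ and $g=\sigma\sqrt B/(2\delta_j\sqrt n)=O(T^{-0.05})$. Charge the next $n$ sensitive customers $p^*_{\hat\theta}+g/b_{\hat\theta}$, and meanwhile charge everyone else $p^*_{\hat\theta}$. By (2) and (6), the expected regret is at most $(1+\eta)\tilde k_jB\sqrt T+o(\sqrt T)$.

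By (6), each sensitive customer's demand residual with respect to $\hat\theta$ is $2\zeta_jg+O(T^{-0.34})+\sigma\epsilon_t$. Return
$$\frac1{\sigma\sqrt n}\sum\text{residuals}-\frac{\sqrt B\,\zeta_j'}{\delta_j}=\sqrt B\,s_j+\xi+O(T^{-0.04}).\tag{7}$$
Here $\xi$ is standard normal and independent of the past and of the error term.

**Step 3: holds.** For $n=\lceil tT\rceil$ periods, charge $(1+\zeta_j'+\delta_ju_j)p^*_{\hat\theta}$ in segment $j$. By (6), this price equals
$$p^*_\theta+\delta_j(u_j-s_j)p^*_{\hat\theta}+O(T^{-0.34}).$$
Before clipping, segment $j$ therefore contributes expected regret per period
$$T^{-1/2}\tilde k_j\big[(u_j-s_j)^2+O(T^{-0.09})(1+\|u-s\|^2)\big].\tag{8}$$
Form the statistic
$$\frac{\sqrt T}{2\tilde k_1}\Big[\frac1n\sum_i\mathbf 1\{j_i=1\}\big(p_iD_i-r^*_{\tilde\theta}(z_i)\big)+\bar r_1(\tilde\theta)-\bar r_1(\hat\theta')\Big].$$
Given the contexts, it is Gaussian with a known variance of at most $\varsigma^2/t$. Add independent noise to make the variance exactly $\varsigma^2/t$, and return the result.

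Suppose $\|u-s\|\le\log T$, so that clipping is inactive. Since $pD=r_\theta^*-b_\theta(p-p^*_\theta)^2+\sigma p\epsilon$, equation (8) shows that the output has mean $v-\frac12(u_1-s_1)^2+o(1)$. Its conditional mean given the contexts has variance $O(T^{-0.38})/t$, because each summand has conditional mean $O(T^{-0.19})$. Hence the output's law is within $o(1)$ of its law in the game, in total variation and uniformly in $t\le1$.

**Step 4: comparison with the game.** By (7) and regularity, $\|u-s\|$ has uniformly bounded moments of each order. In particular, it exceeds $\log T$ with probability $o(1)$. The number of moves is bounded, so the simulated and ideal transcripts are within $o(1)$ in total variation.

The game cost has a bounded second moment under both laws, so its two expectations differ by $o(1)$. Steps 2 and 3 bound the regret, divided by $\sqrt T$, by $1+\eta$ times the expected simulated cost, plus $o(1)$. Averaging over the offline data and the pilots completes the proof. ∎

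### B.2 Proof of Lemma 2

Let $\epsilon^0_t$ be the standardized demand residuals under $\theta^0$. With sums over the periods of segment $j$, let $\Omega_j=\sum q_t$ and $\bar u_j=\sum q_tu_t/\Omega_j$, with $0/0=0$. Define
$$J_j=\sum q_t(u_t-\bar u_j)^2,\qquad I_j=\sum q_t\gamma_t(u_t-\bar u_j)^2,\qquad K_j=\sum q_t\gamma_t(u_t-\bar u_j),$$
$$M_j=\sum\sqrt{q_t\gamma_t}\,(u_t-\bar u_j)\epsilon^0_t,\qquad N_j=\sum\sqrt{q_t\gamma_t}\,\epsilon_t^0.$$
By the law of large numbers, $\Omega_j\to1$ and $\sum q_t\gamma_t\to H_j>0$ in probability. The log-likelihood ratio of $P_h$ to $P_0$ is exactly $\sum_j\ell_j$, with $H_j$ replaced by $\sum q_t\gamma_t$.

By (3), $\mathbb E_{P_0}\sum q_tu_t^2$ is bounded. So the martingales $N_j$ and $M_j+\bar u_jN_j$ have bounded second moments, and all the statistics are tight under $P_0$. Let $Q$ be a subsequential weak limit.

For each fixed $h$, equation (3) also bounds
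$$\mathrm{KL}(P_h\|P_0)=\tfrac12\sum_j\mathbb E_{P_h}\sum q_t\gamma_t(w_j+s_ju_t)^2.$$
The likelihood ratios are therefore uniformly integrable under $P_0$, and $Q_h$ has mass one. Finally,
$$\sum q_t(u_t-s_j^*)^2=J_j+\Omega_j(\bar u_j-s^*_j)^2.$$
Multiply this by the likelihood ratio and apply Fatou's lemma for weak convergence in (3). ∎

### B.3 Proof of Lemma 3

Fix the statistics, and let $\mathcal L$ be the density of $Q_h$ with respect to $Q$. In the coordinates $(s,w)$, consider the constant vector field $\mathcal X=\partial_s-\bar u\,\partial_w$. It satisfies
$$\mathcal X\mathcal L=S\mathcal L,\qquad \mathcal XS=-I,\qquad \mathcal Xe=-1,\qquad \mathcal Xv=-e.$$
Hence, for a function $\varphi(s,v)$,
$$\mathcal X\varphi=\varphi_s-e\varphi_v,\qquad \mathcal X^2\varphi=\varphi_{ss}-2e\varphi_{sv}+e^2\varphi_{vv}+\varphi_v.$$
For compactly supported $\varphi$, integration by parts over the parameter plane gives
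$$\int\varphi S\mathcal L=-\int\mathcal L\,\mathcal X\varphi,\qquad \int\varphi eS\mathcal L=\int\mathcal L(\varphi-e\mathcal X\varphi),\qquad \int\varphi S^2\mathcal L=\int\mathcal L(I\varphi+\mathcal X^2\varphi).$$
The last two formulas imply
$$\int\varphi F^2\mathcal L=\int\mathcal L\big[(e^2+I-2)\varphi+2e\mathcal X\varphi+\mathcal X^2\varphi\big].$$

For $\varphi\ge0$, integrate this identity against $Q$. Tonelli's theorem applies on the left, and the right side is absolutely integrable. Since derivatives of $\varphi$ integrate to zero, we obtain (4). Translating a fixed $\varphi$ shows that the integrals of $f$ over unit balls are uniformly bounded.

This bound justifies Fubini's theorem for all compactly supported $\varphi$. It gives (4) in general, and the first two integration-by-parts formulas give (5). It also lets us pass to the stated test functions by smooth cutoffs and dominated convergence. ∎

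### B.4 Proof of Lemma 4

Let $\mathcal D=1+\sum_iX_i^2/k_i$. By Gaussian integration by parts, the risk minus $\sum_jk_j$ equals
$$\mathbb E\Big[-2(m-2)\Big(\frac m{\mathcal D}-\frac{2(\mathcal D-1)}{\mathcal D^2}\Big)+(m-2)^2\frac{\mathcal D-1}{\mathcal D^2}\Big]\le-(m-2)^2\,\mathbb E\frac1{\mathcal D}.$$
Now apply Jensen's inequality and $\mathbb E\mathcal D\le1+m+\|s\|^2$. ∎

## C Proof of Proposition 1

For the upper bound, apply Lemma 1 to the plain strategy, with $\hat\theta'$ a fixed point of $\Theta$. Let $\eta\to0$ sufficiently slowly with $T$.

If the lower bound fails, Lemma 2 at a point of $U$ gives $\sup_h\sum_jk_j\mathcal R_j(h)<2\sum_jk_j$. On the other hand, (4) and $I_j\le J_j$ imply
$$\int\varphi^L(2-\mathcal R_j)\le\frac CL\int\varphi^L,$$
uniformly in the parameters of the other segments. Under the prior proportional to $\prod_j\varphi^L(s_j,v_j)$, each $\mathcal R_j$ thus has mean at least $2-C/L$. Taking $L$ large gives a contradiction. ∎

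## D Proof of Theorem 1

Safety gives the upper bound. Suppose the lower bound fails along a sequence $(\theta'_T,\theta_T)$. Pass to a subsequence on which $\theta_T$ converges, and apply Lemma 2 with $\theta^0_T=\theta_T$. Then
$$\mathcal R(h)\le2\ \text{ for all }h,\qquad \mathcal R(0)<2.$$
We show that this is impossible.

**Step 1: $f=0$ almost everywhere.** Define
$$(\mathcal A\psi)(s,v)=\int_0^\infty \exp(-t)\,\psi(s,v+t)\,dt,$$
so that $\mathcal A\psi-\partial_v\mathcal A\psi=\psi$. The operator $\mathcal A$ preserves the test functions of Lemma 3. Therefore (5) gives
$$\int g_1\psi=\int\mathbb E[F]\,\mathcal A\psi,\qquad \int g_2\psi=\int\mathbb E[eF]\,\mathcal A\psi-\int\mathbb E[F]\,\mathcal A^2\psi_s.\tag{9}$$

We have $|\mathbb EF|\le\sqrt f$ and $|\mathbb E[eF]|\le\sqrt{2f}$. Also, $\varphi^L(s,v+t)\le C(1+t^2)^2\varphi^L(s,v)$, so $\mathcal A\varphi^L\le C\varphi^L$. Apply (9) to the right side of (4) with $\varphi=\varphi^L$. Since $\mathbb E[2-I-e^2]\ge2-\mathcal R\ge0$, we obtain
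$$\int\varphi^Lf\le\frac CL\int\varphi^L\sqrt f.\tag{10}$$

Because $\int\varphi^L\le CL^2$, the Cauchy–Schwarz inequality in (10) shows that $\int\varphi^Lf\le C$. Monotone convergence gives $\int f<\infty$. For any ball $\mathcal B$, the right side of (10) is at most
$$\frac CL\int_{\mathcal B}\sqrt f+C\Big(\int_{\mathcal B^c}f\Big)^{1/2}.$$
Let $L\to\infty$ and then enlarge $\mathcal B$. This gives $\int f=0$.

**Step 2: the form of the limit experiment.** All the measures $Q_h$ are equivalent. Hence, $Q$-almost surely,
$$F=(\bar u-M)+Kw+(K\bar u+I-1)s$$
vanishes at three fixed affinely independent points $(s,w)$. It follows that $K=0$, $I=1$ and $M=\bar u$ almost surely. In particular, $J\ge1$.

Put $\bar v=N/H-\bar u^2/2$. Completing the square in $\ell$ gives
$$\exp(\ell)=\chi(\bar u-s,\bar v-v)\,\Psi,\qquad \chi(a,b)=\frac{\sqrt H}{2\pi}\exp\Big(-\frac{a^2}2-\frac H2\Big(b+\frac{a^2}2\Big)^2\Big),$$
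where $\Psi$ depends only on the statistics. Let $\nu$ be the image of the measure $\Psi Q$ under $(\bar u,\bar v)$. Since each $Q_h$ has mass one,
$$\int\chi(a-s,b-v)\,\nu(da,db)=1\quad\text{for all }(s,v).\tag{11}$$

**Step 3: $\nu$ is Lebesgue measure.** The function $\chi$ is the density of $(Z,-Z^2/2+Z'/\sqrt H)$ for independent standard normals $Z,Z'$. Its characteristic function at $(\lambda,\mu)$ is
$$(1+i\mu)^{-1/2}\exp\Big(-\frac{\lambda^2}{2(1+i\mu)}-\frac{\mu^2}{2H}\Big)\ne0.$$
Wiener's theorem [21, Chapter 9] states that the translates of an integrable function with a nowhere-zero Fourier transform span a dense subspace of $L^1$.

By (11), $\nu$ has uniformly bounded mass on unit balls. For continuous, compactly supported $g$, the function $g*(\nu-\mathrm{Leb})$ is thus bounded and continuous. By (11), it integrates to zero against every translate of $\chi$, so it vanishes. Hence $\nu=\mathrm{Leb}$.

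Under $Q_0$, the pair $(\bar u,\bar v)$ therefore has density $\chi$, and $\bar u\sim N(0,1)$. Thus $\mathcal R(0)=\mathbb EJ+\mathbb E\bar u^2\ge2$, a contradiction. ∎

## E Proof of Theorem 2

We use the following bound, which is proved at the end of this section.

**Lemma 5.** *There are $\varepsilon,K,L$ and $c,C>0$ such that, for every $n$, Algorithm 1 is regular and, for all $k,s,v$,*
$$\mathcal C_k(s,v)\le2\sum_jk_j-\frac c{1+\|s\|^2+v^2}+C2^{-n}.$$

Apply Lemma 1 with $\eta=1/n$. Since $\mathbb E[\|s\|^2+v^2]\le CT\mathcal E$, Jensen's inequality gives
$$\bar R_T\le1-\frac c{1+T\mathcal E}+\frac Cn+o(1),$$
with $c,C$ independent of $n$. Let $n\to\infty$ sufficiently slowly with $T$. This proves the first bound, which also implies safety.

For $m\ge3$, probe each segment with size 1 and hold $u^{\rm JS}$. This strategy is regular. Argue as above, using Lemma 4 and $\mathbb E\|s\|^2\le C\sqrt T\mathcal E$. ∎

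### E.1 Proof of Lemma 5

It suffices to treat $m=2$. We take $\varepsilon$ small, $K$ large and $L\ge2K$. Until the last step, constants do not depend on $\varepsilon,K,L,n,s$ or $v$.

**Step 1: the vector field.** Write $\Phi=(\psi_1,\psi_2,\phi)$ and $\nu=v/\rho$. Direct differentiation gives
$$-\frac{\operatorname{div}\Phi}{\varepsilon\Gamma}=2-\frac{\|s\|^2}{\rho^2}-\frac{\|s\|^2}{\rho^2+v^2}+\sqrt{1+\nu^2}\,G'(\nu)\ \ge\ \frac{\nu^2}{1+\nu^2}+\sqrt{1+\nu^2}\,G'(\nu)\ \ge\ c_0>0.\tag{12}$$
For the last inequality, use $G'>0$ when $|\nu|\le1/2$. Elsewhere, the expression is at least $1/5-\sqrt2/10$. Differentiation also gives
$$\|\nabla^i\Phi\|\le C\varepsilon\rho^{1-i}\Gamma\quad(i=0,1,2),\qquad \|\Phi\|^2\le C\varepsilon^2\Gamma.\tag{13}$$
Both $\rho$ and $\sqrt{\rho^2+v^2}$ are 1-Lipschitz and at least 1. Therefore
$$\frac{\rho(s)}{\rho(s+h)}\le1+\|h\|,\qquad \frac{\Gamma(s+h,v+\rho(s)h')}{\Gamma(s,v)}\le(1+\|h\|)^2(1+|h'|).\tag{14}$$

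If $\Xi\ne0$, then $|Y(t_1)|\le\hat\rho t_1$. The Brownian bridge tail bound then gives $q\ge1-2\exp(-2K/\varsigma^2)\ge1/2$. Thus $|\Xi|\le C|\phi|\le1/L$ for small $\varepsilon$, and the second probe has nonnegative size. Also, $t_1\le1/2$ and $\psi$ is bounded. So the strategy is well defined and regular.

**Step 2: a representation of the observations.** Let $Z_1,Z_2$ be the noises of the first two probes, and let $Z_4$ be that of the last probe. Generate the hold noises from an independent Brownian motion $W$. Then $Z_3=W(t_1)/\sqrt{t_1}$ is standard normal and independent of $Z_1,Z_2,Z_4$. Below, $P$ denotes a polynomial in $|Z_1|,\dots,|Z_4|$ with constant coefficients, which may change from line to line.

The estimation errors in segment 1 before and after its second probe, and the error in segment 2, are
$$e_0=\frac{Z_1}{\sqrt{B_0}},\qquad e_1=\frac{\sqrt{B_0}Z_1+\sqrt{B_1-B_0}\,Z_4}{B_1},\qquad e_2=Z_2.$$
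Let $\omega=v-e_0^2/2$ and $Y^\circ(t)=\omega t+\varsigma W(t)$. Then $Y=Y^\circ$ at the checkpoints up to $\tau$, so $\tau$ and $\Xi$ are measurable with respect to $\mathcal G=\sigma(Z_1,Z_2,W)$. Put
$$\hat v=Y^\circ(t_1)/t_1=\omega+\varsigma\hat\rho Z_3/\sqrt K.$$
The definition of $q$ and the bound $|e_0-e_1|\le L^{-1/2}P$ give
$$\mathbb E[\Xi\mid Z_1,Z_2,Z_3]=\frac{\phi(\hat s,\hat v)}{k_1},\qquad \Big|\frac{Y(t_1)}{t_1}-\hat v\Big|\le\frac{|e_0^2-e_1^2|}2\le L^{-1/2}P.\tag{15}$$

From now on, $\rho$, $\Gamma$ and derivatives of $\Phi$ without arguments are evaluated at $(s,v)$. Let $v^\circ=v+\varsigma\rho Z_3/\sqrt K$, which is independent of $(Z_1,Z_2)$. Then
$$\hat v-v^\circ=-Z_1^2/2+O(K^{-1/2}P).$$
Expand $\Phi$ around $(s,v^\circ)$. By (13) and (14), the second-order remainder is $O(\varepsilon\Gamma P/L)$. Moving the gradient from $(s,v^\circ)$ to $(s,v)$ changes it by $O(\varepsilon\Gamma K^{-1/2}P)$. Hence
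$$\Phi(\hat s,\hat v)=\Phi(s,v^\circ)+Z_1\Phi_{s_1}+Z_2\Phi_{s_2}-\tfrac12Z_1^2\Phi_v+O(\varepsilon\Gamma K^{-1/2}P).\tag{16}$$

**Step 3: the cost.** With $\hat\psi=\psi(\hat s,Y(t_1)/t_1)$, the realized cost is exactly
$$k_2(1+e_2^2)+\underbrace{k_1(B_1+e_1^2)}_{\text{(i)}}+\underbrace{\sum_{j=1}^2\Big[2e_j\hat\psi_j+\frac{\hat\psi_j^2}{k_j(1-t_1)}\Big]}_{\text{(ii)}}+\underbrace{k_1\tau(e_0^2-e_1^2)}_{\text{(iii)}}.$$
The first term has mean $2k_2$. Write $\Delta=(\varepsilon^2+\varepsilon K^{-1/2})\Gamma$. By (13) and (14), we have $\Xi^2+\|\Phi(\hat s,\hat v)\|^2+\|\hat\psi\|^2\le\varepsilon^2\Gamma P$.

*Term (i).* Expanding in $\Xi=B_1-1$ gives
$$\mathbb E[B_1+e_1^2\mid\mathcal G]=B_1+\frac1{B_1}+\frac{B_0(Z_1^2-1)}{B_1^2}=2+B_0(Z_1^2-1)(1-2\Xi)+O(\Xi^2P).$$
By (15), (16) and $\mathbb E[(Z_1^2-1)Z_1^2]=2$, the mean of (i) is $2k_1+2\phi_v+O(\Delta)$.

*Term (ii).* The squares contribute $O(\Delta)$. By (15), replacing $\hat\psi$ with $\psi(\hat s,\hat v)$ also changes the mean by $O(\Delta)$. Moreover, $\mathbb E[e_1\mid\mathcal G]=\sqrt{B_0}Z_1(1+O(|\Xi|))$. By (16), the mean of (ii) is $2\partial_{s_1}\psi_1+2\partial_{s_2}\psi_2+O(\Delta)$.

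*Term (iii).* We have
$$\mathbb E[e_0^2-e_1^2\mid\mathcal G]\le Z_1^2\Big(\frac1{B_0}-\frac{B_0}{B_1^2}\Big)\le\frac{CZ_1^2}L.$$
We claim that
$$\mathbb E[\tau\mid Z_1,Z_2]\le CK\,\Gamma(\hat s,\omega)+2^{-n}.\tag{17}$$
If $|\omega|\le8\hat\rho$, this follows from $\tau\le t_1$. Otherwise, let $t^*$ be the first checkpoint that is at least $4\hat\rho t_1/|\omega|$. Then $t^*\le8K/(\hat\rho|\omega|)+2^{-n}$. At a checkpoint $t\in[t^*,t_1/2]$, the event $\tau>t$ forces $\varsigma|W(t)|\ge|\omega|t/2$. Summing over these dyadic checkpoints gives
$$\mathbb E[\tau\mid Z_1,Z_2]\le t^*+\sum_t2t\exp\Big(-\frac{\omega^2t}{8\varsigma^2}\Big)\le t^*+\frac C{\omega^2}.$$
This proves (17). By (14), the mean of (iii) is at most $CK\Gamma/L+C2^{-n}$.

**Step 4: the choice of parameters.** Adding the terms and using (12), we obtain
$$\mathcal C_k(s,v)\le2(k_1+k_2)-2c_0\varepsilon\Gamma+C\big(\varepsilon^2+\varepsilon K^{-1/2}+K/L\big)\Gamma+C2^{-n}.$$
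Choose $\varepsilon$ small, then $K$ large, and then $L$ large, so that the third term is at most $c_0\varepsilon\Gamma$. The lemma follows from $\Gamma\ge1/(L^2+\|s\|^2+v^2)$. ∎

## F Proof of Theorem 3

In this section, $c$ and $C$ depend only on $\Lambda$, and $m$ is large in terms of $\Lambda$.

### F.1 Upper bound

Algorithm 2 is regular, with a regularity constant depending on $m$. Indeed, $u^{\rm JS}(X)-X$ is bounded, and $u=0$ is held only when the outputs of its first step are bounded. Its cost does not depend on $v$. Let $\lambda=\|s\|^2/m$.

**Step 1: the power of the screen.** Put $\lambda_0=1/(8\Lambda)$ and suppose that $\lambda\ge\lambda_0$. The segments with $s_j^2\ge\lambda_0/2$ carry at least half of $\|s\|^2$. Fix such a segment, and note that $1024\Lambda s_j^2\ge64$.

If $\mu^2:=s_j^2B_j\ge64$, the segment fails to raise an alarm with conditional probability at most
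$$\sum_{i\ge1}\mathbb P\big(|\xi+\sqrt i\,\mu|<2\big)\le\sum_{i\ge1}e^{-i\mu^2/4}\le e^{-\mu^2/8}.$$
Let $a_j=As_j^2/m$. If $a_j\le64$, then $\mu^2\ge64$ with probability at least $a_j/64$. If $a_j>64$, then $\mu^2\ge a_j$ always, since $B_j\ge A/m$ for large $m$. In both cases, the segment fails to raise an alarm with probability at most $e^{-a_j/128}$. By independence,
$$\mathbb P(\text{no alarm})\le e^{-A\lambda/256}.$$

Choose $A$ so that $\Lambda\lambda(1+\lambda)e^{-A\lambda/256}\le1/4$ for all $\lambda\ge\lambda_0$. Then
$$\Lambda\|s\|^2\,\mathbb P(\text{no alarm})\le\frac m{4(1+\lambda)}.\tag{18}$$
For $\lambda<\lambda_0$, inequality (18) holds on bounding the probability by one.

**Step 2: the cost of the screen.** We have $\sum_j\mathbb EB_j\le C\log m$. So the algorithm's second step, if run, has expected cost at most $C\log^3m$. Let $p_s$ be the probability that it is run.

The statistic in the first step has mean $m+\lambda$ and variance $2m+4\lambda$. If $\lambda\ge2m^{3/4}$, Chebyshev's inequality gives $p_s\le4(2m+4\lambda)/\lambda^2$. Hence $(1+\lambda)p_s\le Cm^{3/4}$ for all $\lambda$. For large $m$, it follows that
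$$Cp_s\log^3m\le\frac m{4(1+\lambda)}.\tag{19}$$

**Step 3: safety.** Draw the final probes for the analysis even when the algorithm does not make them. Then $X\sim N(s,I_m)$ unconditionally, and
$$\mathcal C_k(s)\le\sum_jk_j+\mathbb E\sum_jk_j(u^{\rm JS}_j-s_j)^2+\Lambda\|s\|^2\,\mathbb P(\text{no alarm})+Cp_s\log^3m.$$
The saving in Lemma 4 is at least $m/(2(1+\lambda))$ for $m\ge10$. By (18) and (19), we conclude that $\mathcal C_k(s)\le2\sum_jk_j$ for every $s$.

**Step 4: accurate data.** Let $s=0$. Since $\mathbb P(|\xi|\ge2)<e^{-3}$, the second step costs at most
$$\Lambda\sum_j\mathbb EB_j\sum_{i\ge1}ie^{-3(i-1)}\le C\log m,$$
and it raises an alarm with probability at most $m^{-2}$. The first step costs at most $\Lambda$. By the chi-square tail bound, it raises an alarm with probability at most $e^{-\sqrt m/8}\le m^{-2}$.

We have $\|u^{\rm JS}\|^2\le2\|X\|^2+2\Lambda m^2/\|X\|^2$, so $\mathbb E\|u^{\rm JS}\|^4\le Cm^2$. By Cauchy–Schwarz, the third step has expected cost at most $C$. Thus $\mathcal C_k(0)\le C\log m$.

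As $s\to0$, the law of the probe outputs converges in total variation, and the cost has a bounded second moment. Hence $\mathcal C_k(s)\to\mathcal C_k(0)$ uniformly in $k$. If $\sqrt T\mathcal E\to0$, then $s\to0$ in probability in Lemma 1. Letting $\eta\to0$ slowly proves part (a). ∎

### F.2 Lower bound

Use the local family of Appendix B with $\theta^0=\theta$ and $w=0$. Define
$$V_j=\sum_{t:j_t=j}q_tu_t^2,\qquad \mathcal V=\sum_j\mathbb E_0V_j,\qquad A=60\Lambda,\qquad n=\lfloor\log_4(m/40)\rfloor.$$
By (3), $\bar R_T(\theta',\theta)\ge\mathcal V/(2\Lambda m)$. It therefore suffices to derive a contradiction from $\mathcal V\le n/(136A)$ holding for infinitely many $T$.

**Step 1: priors at $n$ scales.** For $1\le i\le n$, put $\varepsilon_i=4^{-i}$ and $\mu_i^2=A/\varepsilon_i$. Under prior $i$, the coordinates $s_j$ are independent. Each equals $\mu_i$ or $-\mu_i$ with probability $\varepsilon_i/2$ each, and is zero otherwise. Let $\bar P_i$ be the resulting mixture law.

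Enlarge the observations by representing each period's demand as the increment of a Brownian path with drift. The policy ignores this extra information. The likelihood ratio at $s$ is
$$\prod_j\exp\big(s_jM_j(T)-s_j^2\langle M_j\rangle_T/2\big),$$
where $M_j$ is a continuous $P_0$-martingale with $\langle M_j\rangle_T=\sum_{t:j_t=j}q_t\gamma_tu_t^2\le V_j$. Therefore
$$\frac{d\bar P_i}{dP_0}=\prod_j\big(1-\varepsilon_i+\varepsilon_i\mathcal L_{ij}(T)\big),\qquad \mathcal L_{ij}(t)=\cosh(\mu_iM_j(t))\,e^{-\mu_i^2\langle M_j\rangle_t/2}.$$

**Step 2: some scale is not detected.** Fix $i,j$. Let $\tau$ be the first time that $|M_j|=1/\mu_i$, or $T$ if there is none. Up to $\tau$, the martingale $\mathcal L_{ij}$ lies in $[0,2]$. Itô's formula gives
$$\mathbb E_0\mathcal L_{ij}(\tau)=1,\qquad \mathbb E_0(\mathcal L_{ij}(\tau)-1)^2\le\mu_i^2\sinh^2(1)\,\mathbb E_0V_j\le2\mu_i^2\,\mathbb E_0V_j.$$
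Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain
$$\mathbb E_0\big[-\log(1-\varepsilon_i+\varepsilon_i\mathcal L_{ij}(\tau))\big]\le2A\varepsilon_i\,\mathbb E_0V_j.$$

Let $M_j^*=\sup_t|M_j(t)|$. Replacing $\tau$ by $T$ changes the integrand only if $M_j^*\ge1/\mu_i$. In that case, it increases the integrand by at most $\log\frac{1+\varepsilon_i}{1-\varepsilon_i}\le3\varepsilon_i$. Hence
$$\mathrm{KL}(P_0\|\bar P_i)\le\sum_j\big[2A\varepsilon_i\,\mathbb E_0V_j+3\varepsilon_iP_0(M_j^*\ge1/\mu_i)\big].$$

Summing a geometric series gives $\sum_i\varepsilon_i\mathbf 1\{M_j^*\ge1/\mu_i\}\le\frac43A(M_j^*)^2$. Doob's inequality gives $\mathbb E_0(M_j^*)^2\le4\mathbb E_0V_j$. Consequently,
$$\sum_{i=1}^n\mathrm{KL}(P_0\|\bar P_i)\le17A\mathcal V\le n/8.$$
By Pinsker's inequality, some $\bar P_i$ is within $1/4$ of $P_0$ in total variation.

**Step 3: the undetected scale violates safety.** Consider the event that $\sum_jV_j\le4\mathcal V$ and $\sum_{t:j_t=j}q_t\ge1/2$ for every $j$. Its probability is at least $3/4-o(1)$ under $P_0$, and hence at least $1/2-o(1)$ under $\bar P_i$.

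Since $m\varepsilon_i\ge40$, Chebyshev's inequality gives $\|s\|^2\ge Am/2$ with prior probability at least $9/10$. For large $T$, both events hold with joint probability at least $1/3$. On their intersection, the inequality $(u-s)^2\ge s^2/2-u^2$ gives
$$\sum_j\sum_{t:j_t=j}q_t(u_t-s_j^*)^2\ge(1-o(1))\frac{Am}8-4\mathcal V\ge\frac{Am}9.$$
By (3), the prior mean of $\bar R_T$ is at least
$$(1-o(1))\,\frac{Am/27}{2\Lambda m}=\frac{10}9-o(1).$$
This contradicts safety and proves part (b). ∎
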